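# Uniform Capacitated Sum-Of-Radii Clustering: A 2-Approximation in $2^{O(k\log k)}\cdot n^{O(1)}$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In uniform capacitated sum of radii clustering, we are given $n$ points in a metric space and integers $k$ and $U$. We must place at most $k$ balls at distinct input points and assign each point to a ball containing it, so that no ball receives more than $U$ points. The goal is to minimize the sum of the radii. Inamdar and Varadarajan gave a 28-approximation that runs in $2^{O(k^2)}\cdot n^{O(1)}$ time. Feng et al. recently reached the factor 2 in $2^{O(k^4\log k)}\cdot n^{O(1)}$ time, and showed that any smaller constant factor is W[1]-hard. We give a deterministic 2-approximation that runs in $2^{O(k\log k)}\cdot n^{O(1)}$ time. The exponent of $n$ is a very large absolute constant. Our main tool is a decomposition that applies to any family of balls in any metric space.

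**Keywords and phrases** Sum-of-radii Clustering, Capacitated Clustering, FPT Approximation

## 1 Introduction

A clustering problem asks us to divide a set of points into a few groups of nearby points. Let $(P,d)$ be a metric space on $n$ points, and let $B(c,\rho)=\{p\in P: d(c,p)\le\rho\}$. In the sum of radii problem, we cover $P$ by at most $k$ such balls and pay the sum of their radii.

Charikar and Panigrahy [6] gave the first constant approximation for this problem, and Buchem et al. [3] lowered the factor to $3+\epsilon$. Gibson et al. [11] found an approximation scheme with quasi-polynomial running time. Grandoni, Gupta and Yadav obtained a scheme parameterized by $k$ [12], and then a randomized polynomial-time scheme [13]. None of these results limits the size of a cluster.

### 1.1 Capacitated Clustering

In the uniform capacitated version, each ball may serve at most $U$ of the points it contains. Covering $P$ is then no longer enough, since balls compete for points and an excess of a single point makes a solution infeasible. Work on this version has focused on Fixed Parameter Tractable (FPT) algorithms, whose running time is $f(k)\cdot n^{O(1)}$.

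#### Related Work

Inamdar and Varadarajan [15] introduced the problem and gave a 28-approximation with $f(k)=2^{O(k^2)}$. Bandyapadhyay, Lochet and Saurabh [2] improved the factor to $4+\epsilon$. Jaiswal, Kumar and Yadav [16] and Filtser and Gadekar [10] improved it to $3+\epsilon$. These three algorithms are randomized. Dai and Li [8] studied the variant in which centers come from a separate set.

The closest work to ours is that of Feng, Li, Fan, Huang and Feng [9]. They prove that a $(2-\epsilon)$-approximation is W[1]-hard for every fixed $0<\epsilon<1$. They also give a deterministic 2-approximation with $f(k)=2^{O(k^4\log k)}$, and a 2.294-approximation with $f(k)=2^{O(k^2)}$. Thus the best ratio is known, but reaching it has required a much worse dependence on $k$ than that of the first algorithm. To our knowledge, no factor below 3 was known with $f(k)=2^{o(k^2)}$.

### 1.2 Our Results and Techniques

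We give a deterministic 2-approximation for uniform capacitated sum of radii in $2^{O(k\log k)}\cdot n^{O(1)}$ time (Theorem 14). This improves both the ratio and the dependence on $k$ in [15]. It keeps the optimal ratio of [9], and lowers the exponent in $f(k)$ from $k^4\log k$ to $k\log k$. In particular, a 2-approximation can be found in polynomial time when $k=O(\log n/\log\log n)$. We have not optimized the exponent of $n$. With our constants it exceeds $10^{16}$, so the improvement is purely asymptotic.

Give each optimal cluster a budget of twice its radius. If a cluster is *heavy*, meaning that it has roughly $U/k^2$ points or more, we can sample one of its points and open a ball there within the budget. The difficulty lies with the *light* clusters. They may be impossible to sample, and yet they may be needed to remove a small overload.

Feng et al. handle this by routing unused capacity between balls. We instead find the exact centers of many clusters by dynamic programming. Each such cluster leaves almost half of its budget unspent. These savings pay for a few large *spare* balls, which absorb light clusters and rounding errors.

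Dynamic programming is efficient only where few optimal balls cross a cut. Section 2 shows that wherever we cannot cut, we can set aside a region whose nearby balls have total radius far larger than the radius of the region. Enough of these balls can be handled exactly to pay for a spare ball covering the region. Section 3 turns this into an algorithm.

Several ingredients come from earlier work. Sampling from heavy clusters is used in [2, 10, 16], and exchanging a cluster for a dense ball in [10, 15]. Paying for the rounding of radii with the largest cluster is from [9]. Cutting along a sphere that meets few optimal balls goes back to [11] and also appears in [12]. Our decomposition is related in spirit to the bounded treewidth of graphs of linear growth [4].

## 2 Decomposing a Family of Balls

This section does not involve capacities. We are given *items* $1,\dots,N$. Item $i$ has a *pivot* $p_i\in P$ and a size $a_i>0$, where $a_1\le\dots\le a_N$. Pivots may coincide. Fix an integer constant $\Gamma\ge1$, and set
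$$K=60\Gamma,\qquad \mu=432\Gamma^2,\qquad m=\mu+K,\qquad \beta=(K+2)m .$$

#### Notation

The *reach* of item $i$ is $\Lambda(i)=\{h\le i: d(p_h,p_i)\le 2a_i\}$. It contains $i$, and
$$d(p_h,p_i)+a_h\le 3a_i\qquad\text{for all } h\in\Lambda(i).\tag{1}$$
For a non-empty set $S$ of items, let $D(S)=\max_{h,h'\in S}\big(d(p_h,p_{h'})+a_h+a_{h'}\big)$. We say that item $i$

- is *inner* to $S$ if $\Lambda(i)\subseteq S$;
- *crosses* $S$ if $\Lambda(i)$ meets both $S$ and its complement;
- is *active* at $S$ if it crosses $S$ and $a_i<\Gamma D(S)$.

The following is immediate from the definitions.

▶ **Observation 1.** *If $i\in S$, then $D(S)\ge 2a_i$. If $S'\subseteq S$, then $D(S')\le D(S)$, and every item active at $S'$ is either active at $S$ or inner to $S$.*

#### Algorithm

Our basic operation is $\mathrm{Sweep}(S,\Pi,t_0)$, where $\Pi$ is a non-empty set of pivots. Let $\varphi(h)=d(p_h,\Pi)+a_h$. To each item $i$ inner to $S$, associate the half-open interval
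$$J_i=\Big[\min_{h\in\Lambda(i)}\varphi(h),\ \max_{h\in\Lambda(i)}\varphi(h)\Big).$$
By (1), its length is at most $5a_i$. The sweep finds the least $t\ge t_0$ that lies in at most $K$ of these intervals. It returns $t$, $S_{\rm in}=\{h\in S:\varphi(h)\le t\}$ and $S_{\rm out}=S\setminus S_{\rm in}$. An item inner to $S$ crosses these two sets exactly when $t\in J_i$, so at most $K$ such items do.

Running Algorithm 1 on the set of all items builds a binary tree. Its nodes are sets of items, and the children of a node partition it. If $S_{\rm out}$ is empty, then $S_{\rm in}$ is the node $S$ itself. We call thick and crowded leaves *dense*.

**Algorithm 1** $\mathrm{Decompose}(S)$.

1. If $|S|=1$, make $S$ a *plain* leaf and return.
2. If fewer than $\beta$ items are active at $S$, split $S$ into $\{\max S\}$ and the rest, recurse on both, and return.
3. Find the least $\rho$ for which some pivot $p$ and some set $M$ of $m$ active items satisfy $d(p,p_i)+3a_i\le\rho$ for all $i\in M$.
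4. Call an active item *small* if $a_i\le\rho/12$. Call it *medium* if it is not small and $d(p,p_i)\le 8\Gamma\rho$.
5. If at least $\mu$ items are medium, let $M'=M$, $\Pi=\{p\}$ and $t_0=\rho$. Otherwise, let $M'$ consist of $K+1$ small items of $M$, let $\Pi$ be their pivots, and let $t_0=\rho/4$.
6. $(t,S_{\rm in},S_{\rm out})\leftarrow\mathrm{Sweep}(S,\Pi,t_0)$.
7. If $t\ge2t_0$, make $S_{\rm in}$ a *thick* leaf. Otherwise, if at least $\mu$ items are medium, make $S_{\rm in}$ a *crowded* leaf. Otherwise, recurse on $S_{\rm in}$.
8. If $S_{\rm out}\ne\emptyset$, recurse on $S_{\rm out}$.

Line 5 is well defined, because every item of $M$ is small or medium, and $m=\mu+K$.

▶ **Lemma 2.** *The algorithm runs in polynomial time. At most $\beta+K$ items are active at any node, and item $N$ is not inner to a dense leaf.*

**Proof.** We show by induction that at most $\beta$ items are active at $S$ in every call. None is active at the root.

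Consider line 2, and let $h=\max S$. If $i$ is inner to $S$ and $h\in\Lambda(i)$, then $i\in S$ and $i\ge h$, so $i=h$. By Observation 1, each child has at most one more active item than $S$.

Now consider a sweep. Each of $S_{\rm in}$ and $S_{\rm out}$ gains at most $K$ active items. By (1), we have $\varphi\le t_0$ on the reach of every item of $M'$. Hence $S_{\rm in}$ is non-empty, and no item of $M'$ crosses $S_{\rm out}$. Since $|M'|\ge K+1$, fewer than $\beta$ items are active at $S_{\rm out}$.

It remains to consider a recursive call on $S_{\rm in}$. In this case $t<\rho/2$, fewer than $\mu$ items are medium, and $\Pi\subseteq B(p,\rho)$. Thus $D(S_{\rm in})\le3\rho$. Let $i$ be active at both $S$ and $S_{\rm in}$. Its reach meets $S_{\rm in}$, so $d(p',p_i)\le\rho/2+2a_i$ for some $p'\in\Pi$.

- If $i$ is small, then $d(p',p_i)+3a_i\le\rho/2+5\rho/12<\rho$. By the minimality of $\rho$, each $p'$ accounts for fewer than $m$ such items.
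- If $i$ is not small, then $a_i<3\Gamma\rho$ gives $d(p,p_i)\le 3\rho/2+6\Gamma\rho\le8\Gamma\rho$. So $i$ is medium.

Therefore fewer than $(K+1)m+\mu+K=\beta$ items are active at $S_{\rm in}$. In particular, $S_{\rm in}\neq S$.

All recursive calls are thus on proper subsets, and the tree has at most $2N$ nodes. Finally, the first call makes $\{N\}$ a plain leaf, and $N\in\Lambda(N)$. ◀

The next lemma divides a thick leaf into *slices*. A *prefix* is the union of the first few slices.

▶ **Lemma 3.** *Let $S_{\rm in}$ be a thick leaf, created with value $t$ in the call on $S$. In polynomial time, we can find a set $W$ of items and an ordered partition of $S_{\rm in}$ into non-empty slices, with the following properties.*

1. *Every $i\in W$ is inner to $S$, and its reach meets $S_{\rm in}$. Moreover, $\sum_{i\in W}a_i\ge6\Gamma t$.*
2. *Among the items of $W$ inner to $S_{\rm in}$, none is inner to a slice, and at most $4K$ cross any given slice or prefix.*
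3. *There are at most $(K+2)|S_{\rm in}|$ pairs consisting of an item inner to $S_{\rm in}$ and a slice that meets its reach.*

**Proof.** Every value in $[t_0,t)$ lies in more than $K$ intervals. Let $s_0=t_0$. In round $z=0,1,\dots$, pick $K$ intervals that contain $s_z$ and have the largest right endpoints. Let $s_{z+1}$ be the minimum of $t$ and these $K$ endpoints. Stop when $s_q=t$, and let $W$ be the set of items picked in some round.

The slices are $\{h\in S:\varphi(h)\le s_0\}$ and $\{h\in S: s_{z-1}<\varphi(h)\le s_z\}$ for $1\le z\le q$. The first one meets the reach of the items of $M'$. Each of $s_1,\dots,s_q$ is the right endpoint of an interval, so the other slices are non-empty too. Hence $q\le|S_{\rm in}|$.

Each picked interval contains a value below $t$, so the reach of its item meets $S_{\rm in}$. The picked intervals cover $[t_0,t)$ at least $K$ times. Since $t\ge2t_0$, we get $\sum_{i\in W}5a_i\ge Kt/2$, which proves property 1.

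Let $i$ be inner to $S_{\rm in}$, so that $J_i$ ends at or before $t$. The choice of intervals gives the following.

$(\ast)$ If $J_i$ contains both $s_z$ and $s_{z+1}$, then $i$ is picked in round $z$.

Suppose also that $i\in W$ and $s_z\in J_i$. If $i$ is picked in a later round, then $s_{z+1}\in J_i$. If it is picked in an earlier round, then $s_{z-1}\in J_i$. By $(\ast)$, in all cases $i$ is picked in round $z$ or round $z-1$. So at most $2K$ such items cross the prefix that ends at $s_z$. An item inner to $S_{\rm in}$ that crosses a slice also crosses one of the two adjacent prefixes. A picked item crosses some prefix, so it is not inner to a slice. This proves property 2.

Finally, the reach of $i$ meets at most $1+|\{z:s_z\in J_i\}|$ slices. By $(\ast)$, this is at most two more than the number of rounds in which $i$ is picked. There are $Kq$ picks in total, and property 3 follows. ◀

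We now group the dense leaves into *zones*. A zone $Z$ consists of some dense leaves, a ball $B(p_Z,\rho_Z)$ centered at a pivot, and a set $W_Z$ of items called its *sponsors*. A crowded leaf is regarded as having a single slice.

▶ **Lemma 4.** *In polynomial time, we can compute at most $N$ zones with the following properties.*

1. *Every dense leaf belongs to exactly one zone $Z$, and $B(p_h,a_h)\subseteq B(p_Z,\rho_Z)$ for each item $h$ of the leaf.*
2. *$\sum_{i\in W_Z}a_i\ge2\Gamma\rho_Z$, and every item sponsors at most two zones.*
3. *If a sponsor of $Z$ is inner to a dense leaf, then that leaf belongs to $Z$. Among the sponsors inner to a given leaf, none is inner to a slice, and at most $4K$ cross any given slice or prefix.*

**Proof.** Each thick leaf forms its own zone, with $p_Z=p$, $\rho_Z=3t$, and the set $W$ of Lemma 3 as sponsors. For $h$ in the leaf, we have $d(p,p_h)+a_h\le\rho+t\le3t$, because $\rho\le4t_0\le2t$. A sponsor is inner to the parent call's set $S$, and its reach meets the leaf. So it is inner to no other leaf, and to no set in a later call below $S$. In particular, it sponsors only one zone of this kind. The remaining claims for these zones follow from Lemma 3.

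A crowded leaf satisfies $d(p,p_h)+a_h\le2\rho$ for all its items, and it comes with $\mu$ medium items. These cross a node of the tree, so they are inner to no leaf. Process the crowded leaves in non-increasing order of $\rho$.

- If the $\mu$ medium items of the current leaf sponsor no zone created so far in this process, start a new zone with these sponsors, $p_Z=p$ and $\rho_Z=18\Gamma\rho$. The sponsors have total size at least $\mu\rho/12=2\Gamma\rho_Z$.
- Otherwise, the leaf shares a medium item with a zone started by an earlier leaf, which has parameters $p'$ and $\rho'\ge\rho$. Add the leaf to that zone. Since $d(p,p')\le16\Gamma\rho'$, we have $B(p,2\rho)\subseteq B(p',18\Gamma\rho')$.

Each item sponsors at most one zone of this second kind. ◀

## 3 Uniform Capacitated Sum of Radii

#### Problem Definition

The input is a metric space $(P,d)$ with rational distances, and positive integers $k$ and $U$. A feasible solution consists of at most $k$ balls with distinct centers in $P$, and an assignment of each point to a ball containing it, with at most $U$ points per ball. Its cost is the sum of the radii. We assume $n\le kU$, since otherwise there is no feasible solution. For given balls, a maximum flow computation finds a valid assignment if one exists.

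To *guess* a value means to try all possibilities. We describe the branch in which all guesses are correct. Any other branch is abandoned if an operation is undefined, or if it exceeds the time bound of the correct branch. The algorithm returns the cheapest feasible solution found.

#### Preprocessing

If $n\le129k^4$, we try all centers and radii in $2^{O(k\log k)}$ time. So assume $n>129k^4$, which implies $U>129k^3$.

Fix an optimal solution of cost $\mathrm{OPT}$, with non-empty clusters $O_i$ and centers $o_i$. Let $g$ be a cluster of largest radius. This radius is a positive distance between two points. We guess it and scale the metric so that it equals $40k$. Let $r_i$ be the smallest integer strictly larger than the radius of cluster $i$. We guess the number of clusters and all the $r_i$. Then
$$O_i\subseteq B(o_i,r_i),\qquad 1\le r_i\le r_g=40k+1,\qquad \sum_i r_i\le \mathrm{OPT}+k.\tag{2}$$

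Let $\theta=\lfloor U/(4k^2)\rfloor$. A cluster is *heavy* if $|O_i|\ge\theta$, and *light* otherwise. We guess which clusters are heavy. The light clusters contain fewer than $k\theta\le U/(4k)$ points in total.

The next lemma uses two-point sampling [7] and universal hashing [5], the latter in the manner of color-coding [1].

▶ **Lemma 5.** *With $2^{O(k\log k)}\cdot n^{O(1)}$ guesses, we can obtain:*

1. *two points $p_b,q_b\in O_b$ for each heavy cluster $b$, all distinct, none of which is an optimal center;*
2. *pairwise disjoint sets $C_i\subseteq P$ with $o_i\in C_i$, one for each cluster.*

**Proof.** Identify $P$ with a subset of $\mathbb Z_\pi$, for a prime $n\le\pi\le2n$. We have $\theta\ge4k$ and $\theta\ge n/(8k^3)$. So each heavy cluster contains two disjoint sets of at least $\theta/4$ points that are not optimal centers. Each of these sets has density at least $1/(64k^3)$ in $\mathbb Z_\pi$.

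For uniformly random $u,v\in\mathbb Z_\pi$, the points $u+vj$ with $0\le j\le128k^4$ are uniform and pairwise independent. By Chebyshev's inequality, they miss any one of our sets with probability less than $1/(2k)$. So for some pair $(u,v)$, they meet all of the at most $2k$ sets. We guess this pair, and one index $j$ for each set.

For the second part, a random map $x\mapsto((ux+v)\bmod\pi)\bmod k^2$ with $u\neq0$ sends two given points to the same value with probability at most $1/k^2$. So some such map is injective on the optimal centers. We guess the map and the value of each $o_i$, and let $C_i$ be the preimage of this value. ◀

Let $Q=\{p_b: b\text{ heavy}\}$. The *support* of a heavy cluster $b$ is $B(p_b,2r_b)$. It contains $B(o_b,r_b)$.

#### Spare Balls

We open *spare balls* in four steps. Whenever we open one, we *discard* at least one light cluster that had not been discarded before. Every discarded cluster will lie in the union of the spare balls. The steps are stated in terms of the optimal solution; Lemma 13 counts the guesses needed to follow them.

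**Step 1.** This step is the usual greedy covering for $k$-center [14]. If $g$ is light, guess $o_g$, open $B(o_g,r_g)$, and discard $g$. Then repeat the following while some point lies in no support and no spare ball.

Let $x$ be the first such point in a fixed order of $P$. The cluster containing $x$ is light and not discarded. If $x$ is the center of a light cluster that is not discarded, let $j$ be that cluster. Otherwise, let $j$ be the cluster containing $x$. Open $B(x,2r_j)$, which contains $O_j$, and discard $j$.

At the end, discard every light cluster that has no point in a support. Such a cluster lies in the union of the spare balls.

We now remove from every $C_i$ the points $p_b$, the points $q_b$, and the centers used in Step 1. If $i$ is not discarded, then $C_i$ still contains $o_i$. If there is no heavy cluster, the spare balls already cover $P$, and everything below is vacuous except for Lemma 12 and the guesses made so far.

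A remaining light cluster $j$ is *located* if $d(o_j,Q)\le100r_j$. In that case we guess a point $p_j\in Q$ within this distance of $o_j$. Otherwise, $j$ is *hidden*. Heavy clusters also count as located. Thus $O_i\subseteq B(p_i,101r_i)$ for every located cluster $i$.

▶ **Observation 6.** *If a hidden cluster meets $B(p,t)$, where $p\in Q$, then it is contained in $B(p,\frac{101}{99}t)$.*

Indeed, $100r_j<d(o_j,p)\le t+r_j$ gives $r_j<t/99$.

We apply Section 2 with the located clusters as items, using
$$a_i=404\,r_i,\qquad \Gamma=8080,\qquad\text{so that}\qquad a_i/\Gamma=r_i/20 .$$
If $g$ is heavy, we break ties so that it is the last item. A located cluster is *outer* if it is inner to no dense leaf. By Lemma 2, $g$ is outer if it is heavy.

In the remaining steps, "hidden cluster" refers only to those not yet discarded.

**Step 2.** For each zone $Z$ in turn, consider the light located clusters inner to a leaf of $Z$, and the hidden clusters that meet $B(p_Z,\rho_Z)$. If there are any, call $Z$ *wet*, open $B(p_Z,2\rho_Z)$, and discard them all.

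**Step 3.** For each outer heavy cluster $b$ in turn, let $\lambda_b$ be the total radius of the hidden clusters that meet $B(p_b,2.05r_b)$. If $\lambda_b\ge\frac23r_b$, open $B(p_b,2.1r_b)$ and discard them.

**Step 4.** We say that a ball *cuts* a cluster if it contains some, but not all, of its points. For each located cluster $h$ in turn, look for an integer $t_h\in[101r_h,a_h]$ such that $B(p_h,t_h)$ cuts no hidden cluster. If there is none, open $B(p_h,1.05a_h)$, discard all hidden clusters that meet $B(p_h,a_h)$, and set $t_h=a_h$.

By Lemma 4(1) and Observation 6, each ball opened in Steps 2–4 contains the clusters discarded with it. We call the hidden clusters that remain after Step 4 *survivors*.

#### Atoms and Cells

The *atom* of a located cluster $h$ is
$$X_h=B(p_h,t_h)\setminus\bigcup_{h'<h}B(p_{h'},t_{h'}).$$
For a set $S$ of items, let $X(S)=\bigcup_{h\in S}X_h$. The diameter of $X(S)$ is at most $D(S)$.

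▶ **Observation 7.**

1. *Every located cluster satisfies $O_i\subseteq X(\Lambda(i))$.*
2. *Every survivor lies in a single atom $X_h$, and $\{h\}$ is a plain leaf.*
3. *Every point outside the atoms belongs to a discarded cluster.*

**Proof.** A point of $O_i$ lies in $B(p_i,t_i)$, and hence in some $X_h$ with $h\le i$. Then $d(p_h,p_i)\le a_h+a_i\le2a_i$, so $h\in\Lambda(i)$.

A survivor meets a support, so it meets some ball $B(p_h,t_h)$. None of these balls cuts it, so it lies in one atom. The atoms of a dense leaf lie in the ball of its zone, and no survivor meets that ball, by Step 2. The third claim follows from the first two. ◀

We refine the tree as follows. Each dense leaf of a wet zone is split repeatedly, by separating the last slice from the preceding prefix. The leaves of the resulting tree are called *cells*. There are at most $k$ of them.

A located cluster is *exact* if it is outer, or if it is a heavy sponsor of a wet zone. The other heavy clusters are *sampled*. The other light located clusters were discarded in Step 2. The table summarizes how each kind of cluster will be served.

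| Cluster | Served by |
|---|---|
| exact cluster $i$ | a ball of radius $1.05r_i$, with a center in $C_i$ found by dynamic programming |
| sampled cluster $b$ | the ball $B(q_b,2r_b)$ |
| discarded cluster | the spare balls |
| survivor | *local* balls found within its cell, possibly after an exchange |

A sampled cluster $b$ is inner to a dense leaf. We divide its capacity among the cells using *quotas* $u(b,S)$.

- If the zone of the leaf is not wet, the leaf is a cell $S$, and $u(b,S)=U$.
- If the zone is wet, then $u(b,S)=\theta\lfloor|O_b\cap X(S)|/\theta\rfloor$ for each slice $S$ of the leaf.

All other quotas are zero. In both cases, $\sum_S u(b,S)\le U$.

For a node $S$, let $A(S)$ be the set of exact clusters active at $S$. If $S$ has children $S'$ and $S''$, let $A^+(S)=A(S)\cup A(S')\cup A(S'')$. If $S$ is a cell, let $A^+(S)$ consist of $A(S)$ and the exact clusters inner to $S$.

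▶ **Observation 8.** *For every node $S$, we have $|A^+(S)|\le3(\beta+5K)$.*

**Proof.** At the original nodes, $|A(S)|\le\beta+K$ by Lemma 2. An exact cluster active at a slice or prefix is either active at the dense leaf, or is a sponsor inner to that leaf. By Lemma 4(3), this gives $|A(S)|\le\beta+5K$ at the new nodes. Also by Lemma 4(3), an exact cluster can be inner to a cell only if the cell is a plain leaf, which is a single item. ◀

#### Serving the Survivors

Fix a plain leaf $\{h\}$, and write $A^+=A^+(\{h\})$. Let $H$ be the set of survivors in $X_h$, which we guess. Given centers $c_i$ for $i\in A^+$, Algorithm 2 produces a list of families of local balls, one for each sequence of choices.

**Algorithm 2** $\mathrm{LocalBalls}(h,(c_i)_{i\in A^+})$.

1. For each heavy $b\in A^+$, choose $s_b\in[r_b,1.05r_b]$. The *type* of a point is the set of those $b$ for which it lies in $B(c_b,s_b)$.
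2. Choose $H_0\subseteq H$ with $|H_0|\le26|A^+|$, and a center in $C_j$ for each $j\in H_0$. Let $\mathcal L$ consist of the balls of radius $r_j$ at these centers. Mark the clusters of $H\setminus H_0$ as *pending*.
3. Let $Y$ be the union of the spare balls, the balls of $\mathcal L$, and the balls $B(c_i,r_i)$ for light $i\in A^+$.
4. While some cluster is pending:
   - (a) Let $j$ be a pending cluster of least radius, and choose a type $\tau$.
   - (b) Find $c\in C_j$ that maximizes the size of $T$, the set of points of type $\tau$ in $(X_h\cap B(c,r_j))\setminus Y$.
   - (c) Choose one of two actions. *Cover:* choose a pending $i$, possibly $j$, add $B(c,r_j+2r_i)$ to $\mathcal L$, and unmark $i$. *Exchange:* add $B(c,r_j)$ to $\mathcal L$, and unmark $j$.
   - (d) Add the points of the new ball to $Y$.
5. Output $\mathcal L$.

In line 1 only the set $B(c_b,s_b)$ matters, so there are at most $n$ choices for each $b$. Since $|A^+|=O(1)$, the list has size $2^{O(k\log k)}\cdot n^{O(1)}$. Every family in it has $|H|$ balls, of total radius at most $3\sum_{j\in H}r_j$. For cells that are not plain leaves, the list contains only the empty family.

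▶ **Lemma 9.** *Suppose $c_i=o_i$ for all $i\in A^+$. Then, for some family $\mathcal L$ in the list, the points of $X_h$ can be assigned so that every heavy cluster $b$ receives exactly $|O_b\cap X_h|$ points, and each point goes to one of the following:*

1. *a cluster $i\in A^+$ whose center is within distance $1.05r_i$ of the point;*
2. *an exact cluster $i\notin A^+$ with $O_i\cap X_h\neq\emptyset$;*
3. *a spare ball or a ball of $\mathcal L$ that contains the point.*

**Proof.** A located cluster with a point in $X_h$ has $h$ in its reach. So it is outer, and hence exact. Likewise, all clusters of $A^+$ are outer.

Let $b\in A^+$ be heavy, and choose $s_b$ uniformly from $[r_b,1.05r_b]$. The ball $B(o_b,s_b)$ cuts a survivor $j$ with probability at most $2r_j/(0.05r_b)$. It can do so only if $O_j$ meets $B(p_b,2.05r_b)$. By Step 3, such survivors have total radius less than $\frac23r_b$. So the expected number of survivors cut is less than $80/3$, and some value of $s_b$ cuts at most 26.

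Fix these values. Let $H_0$ be the set of clusters of $H$ that are cut, and choose their optimal centers in line 2. Then all the points of any pending cluster have the same type.

Start from the optimal assignment. Move the points of discarded clusters to spare balls, and the points of clusters in $H_0$ to their balls in $\mathcal L$. Whenever a point of a pending cluster lies in $Y$, now or later, move it to one of the balls forming $Y$ that contains it. We maintain the following invariants.

- A pending cluster $j$ holds exactly the points of $O_j\setminus Y$.
- The number of points held by each heavy cluster is unchanged, and a heavy $b\in A^+$ holds only points of $B(o_b,s_b)$.
- Every point of $X_h\setminus Y$ is held by a pending cluster, by a heavy cluster of $A^+$, or by a cluster as in alternative 2.

In line 4, choose $\tau$ to be the type of the points of $O_j$. Since $o_j\in C_j$, we have $|T|\ge|O_j\setminus Y|$. There are two cases.

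*Case 1.* Some point of $T$ is held by a pending cluster $i$. Then $O_i\subseteq B(c,r_j+2r_i)$. We choose to cover $i$, and move its points to the new ball.

*Case 2.* No point of $T$ is held by a pending cluster. We choose to exchange. Match the points $y\in O_j\setminus Y$ to distinct points $x\in T$. Give each $x$ to the new ball, and give $y$ to the cluster that held $x$. If that cluster is a heavy $b\in A^+$, then $x\in B(o_b,s_b)$. Since $x$ and $y$ have the same type, $y\in B(o_b,s_b)$ as well. Otherwise, alternative 2 applies to $y$.

The invariants hold in both cases. When no cluster is pending, we have the required assignment. ◀

#### Algorithm

We now run a dynamic program over the refined tree. A *state* of a node $S$ consists of a center $c_i\in C_i$ and a load $\ell_i$ for each $i\in A(S)$, together with a number $e$. The number $e$ bounds how many points of $X(S)$ are *exported*, that is, left to be assigned higher in the tree. All these numbers are integers between $0$ and $n$. Algorithm 3 computes the *valid* states, and records how each was obtained.

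**Algorithm 3** $\mathrm{CapacitatedDP}$.

1. For each cell $S$, try all centers $c_i\in C_i$ and loads $\ell_i\le U$ for $i\in A^+(S)$, all values of $e$, and all families $\mathcal L$ in the list of $S$. Use maximum flow to test whether $X(S)$ can be partitioned into:
   - at most $\ell_i$ points of $B(c_i,1.05r_i)$, for each $i\in A^+(S)$;
   - at most $u(b,S)$ points of $B(q_b,2r_b)$, for each sampled $b$;
   - at most $U/(2k)$ points in the union of the spare balls and the balls of $\mathcal L$;
   - at most $e$ exported points.

   If so, the resulting state of $S$ is valid.
2. For each internal node $S$, from the bottom up, try all centers $c_i\in C_i$ for $i\in A^+(S)$, and all valid states of the two children that agree with these centers.
   - (a) A cluster $i\in A^+(S)$ may take exported points from a child $S'$ if $a_i\ge\Gamma D(S')$ and $B(c_i,r_i)$ meets $X(S')$. Try all numbers of points taken, subject to the export number of each child.
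   - (b) Let $\ell_i$ be the sum of the loads of $i$ in the children's states and the number of points it takes. Let $e$ be the sum of the children's export numbers, minus the number of points taken.
   - (c) If $\ell_i\le U$ for all $i\in A^+(S)$, the resulting state of $S$ is valid.
3. If the root has a valid state with $e=0$, trace it back. Output the balls $B(c_i,1.05r_i)$ of the exact clusters, the balls $B(q_b,2r_b)$ of the sampled clusters, the local balls used, and the spare balls. Among spare or local balls with a common center, keep only a largest one.

▶ **Lemma 10.** *The balls output by Algorithm 3 form a feasible solution.*

**Proof.** Consider an exact cluster $i$, and the lowest node to which it is inner. If this node is a cell, then $i$ occurs only there. Otherwise, by Observation 1, $i$ is active at the child that contains $i$. Moreover, if $i$ is active at some node, then it is active at all higher nodes strictly below this lowest one. So $i$ receives a single center, and its loads are added up and compared with $U$.

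A point that $i$ takes from $S'$ is within distance $r_i+D(S')\le r_i+a_i/\Gamma=1.05r_i$ of $c_i$. Since $e=0$ at the root, all points of the atoms are assigned. Sampled clusters respect the capacity, because their quotas sum to at most $U$.

By Observation 7(3), the points outside the atoms lie in spare balls, and there are fewer than $U/(4k)$ of them. We assign them to spare balls. All spare and local balls together then receive at most $k\cdot U/(2k)+U/(4k)\le U$ points. So keeping only the largest at each center is harmless.

Exact and local balls have centers in the disjoint sets $C_i$, which avoid the points $q_b$ and the centers of the spare balls. No spare ball is centered at a point $q_b$. Hence all the centers are distinct.

Finally, there are at most as many spare balls as discarded clusters, and at most as many local balls as survivors. So there are at most $k$ balls. ◀

▶ **Lemma 11.** *The root has a valid state with $e=0$.*

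**Proof.** Set $c_i=o_i$ for every exact cluster. In each plain leaf, use the family and the assignment of Lemma 9.

The other cells contain no survivors. In these cells, start from the optimal assignment, and move the points of discarded clusters to spare balls. In a slice of a wet zone, a sampled cluster exceeds its quota by fewer than $\theta$ points. Move these points to the spare ball of the zone.

In every cell, the spare and local balls now receive at most $2k\theta\le U/(2k)$ points. No heavy cluster has gained load. The exact light clusters together receive fewer than $k\theta\le U$ points.

It remains to handle a point of a cell $S$ that is assigned to an exact cluster $i\notin A^+(S)$. We export it. The cluster $O_i$ meets $X(S)$, so $\Lambda(i)$ meets $S$, by Observation 7(1). Since $i$ is neither inner to $S$ nor active at $S$, we have $a_i\ge\Gamma D(S)$.

Let $S'\supseteq S$ be the highest node with $a_i\ge\Gamma D(S')$. By Observation 1, $i\notin S'$, so $S'$ has a parent $\hat S$. If $i$ crosses $\hat S$, then it is active at $\hat S$. Otherwise $i$ is inner to $\hat S$. It then belongs to the sibling of $S'$ and crosses it, so it is active at that sibling. In both cases, $i\in A^+(\hat S)$. Also, $B(o_i,r_i)$ meets $X(S')$. So $i$ may take the point in line 2(a).

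These choices give a valid state at every node, and no point is exported from the root. ◀

▶ **Lemma 12.** *The output has cost at most $2\,\mathrm{OPT}$.*

**Proof.** We charge the radius of every ball to the optimal clusters.

- **Step 1 and sampled balls.** Such a ball is charged to its own cluster $i$, which pays at most $2r_i$. If $g$ is light, it pays only $r_g$.

- **Step 2.** By Lemma 4(2), the ball of a wet zone has radius $2\rho_Z\le\sum_{i\in W_Z}r_i/20$. We charge it to the sponsors. Each sponsor is exact, or is a located cluster discarded in Step 2. It pays at most $r_i/10$ over all zones.

- **Step 3.** The ball opened for $b$ has radius $2.1r_b\le2\lambda_b+\frac{23}{30}r_b$. The clusters discarded with it pay $2\lambda_b$, and $b$ pays the rest.

- **Step 4 and local balls.** Let $\mathcal H$ be the set of hidden clusters left after Step 3. Suppose Step 4 opens a ball for $h$, and let $\lambda$ be the total radius of the clusters discarded with it. A hidden cluster $j$ is cut by $B(p_h,t)$ for at most $2r_j$ integers $t$. Every integer in $[101r_h,404r_h]$ gives a cut, so $2\lambda\ge303r_h=\frac34a_h$. The radius $1.05a_h$ is therefore at most $3\lambda$. Thus the balls of Step 4 and the local balls together cost at most $3\sum_{j\in\mathcal H}r_j$.

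  Each $j\in\mathcal H$ pays $2r_j$. To pay the remaining $r_j$, recall that $O_j$ meets the support of some heavy cluster $b$. This $b$ is outer, since otherwise its support would lie in the ball of a zone, and Step 2 would have discarded $j$. Step 3 opened no ball for $b$, since it would have discarded $j$. We charge $r_j$ to $b$. In total, $b$ pays less than $\frac23r_b$ in this way.

- **Exact balls.** An exact cluster $i$ pays $1.05r_i$ for its own ball.

An exact cluster pays at most $\left(1.05+0.1+\frac{23}{30}\right)r_i<1.95r_i$ in total. Every other cluster pays at most $2r_i$. The cluster $g$ is either exact or pays only $r_g$. By (2), the cost is at most
$$2\sum_ir_i-\frac{r_g}{20}\le2\,\mathrm{OPT}+2k-2k=2\,\mathrm{OPT}.\qquad◀$$

▶ **Lemma 13.** *The algorithm runs in $2^{O(k\log k)}\cdot n^{O(1)}$ time.*

**Proof.** The largest radius and the point $o_g$ have $n^{O(1)}$ possibilities, and Lemma 5 needs $2^{O(k\log k)}\cdot n^{O(1)}$ guesses. The remaining guesses are:

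- the radii, and the class of each cluster;
- the sequence of clusters chosen in Step 1, which determines the centers used there;
- the pivots of the located light clusters;
- which of the candidate balls of Steps 2–4 are opened, and the integers $t_h$;
- the atom of each survivor;
- the quotas.

The tree, the zones and the slices are computed from these data. By Lemma 3(3), only $O(k)$ quotas can be non-zero, and we know which ones. Each quota that must be guessed is one of $O(k^2)$ multiples of $\theta$. So the list above consists of $O(k)$ values, each from a range of size $k^{O(1)}$.

For fixed guesses, the tree has $O(k)$ nodes. By Observation 8, each node has $n^{O(1)}$ states, and each internal node has $n^{O(1)}$ transitions. Each cell needs $2^{O(k\log k)}\cdot n^{O(1)}$ flow computations. ◀

▶ **Theorem 14.** *There is a deterministic 2-approximation for the Uniform Capacitated Sum of Radii problem in general metrics that runs in $2^{O(k\log k)}\cdot n^{O(1)}$ time.*

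**Proof.** If $n\le129k^4$, the instance is solved exactly. Otherwise, consider the branch in which all guesses are correct. If there is no heavy cluster, then $n<U$, and the balls of Step 1 form a feasible solution. If there is one, then Lemmas 10 and 11 show that this branch outputs a feasible solution. In both cases, the cost is at most $2\,\mathrm{OPT}$ by Lemma 12. The algorithm returns the cheapest feasible solution over all branches, and Lemma 13 bounds its running time. ◀

## 4 Conclusion

We have shown that the optimal FPT ratio for uniform capacitated sum of radii can be reached in $2^{O(k\log k)}\cdot n^{O(1)}$ time. We do not know whether the dependence on $k$ can be lowered to $2^{O(k)}$, or whether our bound can be achieved with a small exponent of $n$. Our spare balls rely on every point having the same capacity, so the argument does not cover non-uniform capacities.
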